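# Annealed Damping, not Uniform Learning: Limits of Spectral Preconditioning under Test-Time Feedback in Linear Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autoregressive model is fit one token at a time and then run on its own outputs. Zhang et al. (2026) counter the resulting **test-time feedback** (TTF) with activation preconditioning (AP), which learns all input directions at the same rate. We study the limits of this approach for linear autoregression on stationary Gaussian data, trained from zero with population gradients.

Our main result concerns checkpoints given by a fixed analytic filter of the input covariance. These include the checkpoints of gradient descent and AP with prescribed momentum, damping, weight decay and averaging. *Such a filter has stable rollouts for all data and context lengths if and only if it is a ridge filter.* Every other filter diverges on some scalar sequence whose covariance is arbitrarily close to isotropic, although the context may be long and the divergence slow.

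For undamped AP, divergence can be fast. With scalar tokens and context length $p\ge3$, the worst growth factor per token along its path is exactly $1/\sin(\pi/p)$. With vector tokens and steps that do not overshoot, preconditioning by the power $-\alpha$ of the covariance, $\alpha\in[0,1]$, has uniformly bounded growth exactly when $\alpha\le1/2$.

## 1 Introduction

Optimizers are usually compared by validation loss. When a model consumes its own predictions, the direction of its error also matters, and the optimizer influences that direction. Zhang et al. (2026) build on this observation with Double Preconditioning (DoPr). It multiplies each gradient by the inverse activation covariance (AP), then applies a gradient preconditioner (GP) such as Adam or Muon.

Their analysis takes place in linear dynamical systems. It shows that unevenly learned features can be amplified by feedback, and that AP learns features evenly. They suggest that equal treatment of all directions is the best worst-case choice (their Appendix D.1), and they regard damping as a numerical compromise (their Appendix B.1). However, they do not bound the rollouts of the models that AP produces. We therefore ask:

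> Which preconditioned optimizers can guarantee that a partially trained model is stable when rolled out?

We use their linear model with their language-modeling dynamics, in which each new token is appended to the context. The dynamics are thus fixed and known, and our lower bounds choose only the data.

**Contributions.** **First**, we classify the analytic spectral filters that are always stable: they are the ridge filters and no others (Theorem 1). The stability of ridge is classical. The converse is our main result, and it holds even on nearly isotropic data. Among preconditioned descent methods in this class, it leaves only AP with its damping decayed at a rate set by the step size (Corollary 3.2).

**Second**, we measure the cost of uniform learning. The worst growth factor of undamped AP is linear in the context length, and instability occurs at arbitrarily small validation loss (Theorem 2). Adding Adam or Muon does not restore stability (Theorem 3).

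**Finally**, we determine how much power preconditioning is compatible with bounded growth. For steps that do not overshoot, exponents up to $1/2$ keep the growth factor below $1.2$. Every larger exponent up to $1$ has unbounded growth, already for two-dimensional tokens and context length two (Theorem 4).

**Notation.** Vectors and matrices are bold, and superscripts index optimizer iterates. Functions of a symmetric matrix act on its eigenvalues. We write $\mathrm i=\sqrt{-1}$.

## 2 Autoregression under Test-Time Feedback

An **instance** is a stationary centered Gaussian sequence of tokens $\mathbf x_t\in\mathbb R^m$ satisfying
$$
\mathbf x_{t+1}=\mathbf K_\star\mathbf s_t+\mathbf w_t,\qquad \mathbf s_t=(\mathbf x_t,\dots,\mathbf x_{t-p+1}),\qquad \mathbf\Gamma:=\mathbb E[\mathbf s_t\mathbf s_t^\top]\succ0 .
$$
The noise $\mathbf w_t\sim\mathrm N(0,\mathbf\Sigma_{\mathbf w})$ is independent of the past. Let $\kappa$ be the condition number of $\mathbf\Gamma$, and put $\mathbf R=\mathbb E[\mathbf x_{t+1}\mathbf s_t^\top]=\mathbf K_\star\mathbf\Gamma$. The instance is **scalar** if $m=1$. By Yule–Walker theory, every positive definite real Toeplitz matrix of size $p+1$ is the covariance of $p+1$ consecutive tokens of a scalar instance (Makhoul, 1975).

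Equivalently, $\mathbf s_{t+1}=\mathbf A\mathbf s_t+\mathbf B(\mathbf a_t+\mathbf w_t)$, where $\mathbf A$ shifts the context, $\mathbf B$ inserts a token, and the demonstrator plays $\mathbf a_t=\mathbf K_\star\mathbf s_t$. A learned model $\mathbf K=[\mathbf K_1\cdots\mathbf K_p]$ starts from a prompt $\hat{\mathbf s}_1\sim\mathrm N(0,\mathbf\Gamma)$ and plays $\mathbf K\hat{\mathbf s}_t$. Its validation and idealized losses are
$$
\mathcal L_{\rm val}(\mathbf K)=\mathbb E\|(\mathbf K-\mathbf K_\star)\mathbf s_t\|^2,\qquad
\mathcal L_{\rm ideal}(\mathbf K)=\frac1T\sum_{t=1}^T\mathbb E\|(\mathbf K-\mathbf K_\star)\hat{\mathbf s}_t\|^2 .
$$

**Growth of rollouts.** Let $\rho(\mathbf K)$ be the spectral radius of $\mathbf A+\mathbf B\mathbf K$. The nonzero eigenvalues of this matrix are the reciprocals of the roots of $\det\chi_{\mathbf K}$, where
$$
\chi_{\mathbf K}(z)=\mathbf I-\sum_{j=1}^p\mathbf K_jz^j .
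$$
We call $\mathbf K$ **stable** if $\rho(\mathbf K)\le1$. Both $\mathbf 0$ and $\mathbf K_\star$ are stable.

**Lemma 2.1.** *If $\rho(\mathbf K)>1$, then $\mathcal L_{\rm ideal}(\mathbf K)\ge C\rho(\mathbf K)^{2T}/T$ for some $C>0$ independent of $T$.*

**Spectral optimizers.** Training starts at $\mathbf K^{(0)}=\mathbf 0$. It uses the gradient $\nabla(\mathbf K)=\mathbf K\mathbf\Gamma-\mathbf R$ of $\frac12\mathcal L_{\rm val}$. AP with damping $\lambda\ge0$ is the update
$$
\mathbf K^{(k+1)}=\mathbf K^{(k)}-\eta_k\nabla(\mathbf K^{(k)})(\mathbf\Gamma+\lambda\mathbf I)^{-1}.
$$
Each of its checkpoints has the form $\mathbf R\,g(\mathbf\Gamma)$, for a **filter** $g$ that is real-analytic on $(0,\infty)$ and independent of the data. The same holds for gradient descent and for the preconditioners $\mathbf\Gamma^{-\alpha}$. It remains true with momentum, weight decay, weight averaging and damping schedules, provided that these are fixed in advance. Adam and Muon are nonlinear, and we treat them separately.

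> **Problem Statement.** For which filters $g$ is $\mathbf R\,g(\mathbf\Gamma)$ stable on every instance? How fast can the others diverge?

## 3 Stable Checkpoints under Test-Time Feedback

### 3.1 Only Ridge Filters Are Always Stable

The ridge solution is $\mathbf K_\lambda=\mathbf R(\mathbf\Gamma+\lambda\mathbf I)^{-1}$. We include $\lambda=0$, which gives $\mathbf K_\star$, and $\lambda=\infty$, which gives $\mathbf 0$. Ridge is the exact predictor for a noisy copy of the data, so classical theory yields the following guarantee.

**Proposition 3.1.** *For every instance and $\lambda\in[0,\infty)$, the model $\mathbf K_\lambda$ is stable, and $\mathcal L_{\rm ideal}(\mathbf K_\lambda)\le\lambda\|\mathbf K_\star\|_{\rm F}^2$ at every horizon.*

One might expect filters close to ridge to be stable too, at least on well-conditioned data. This is false.

**Theorem 1 (Rigidity).** *Let $g$ be real-analytic on $(0,\infty)$, and fix $\sigma_0,\delta>0$. The following are equivalent.*

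1. *$\mathbf R\,g(\mathbf\Gamma)$ is stable on every instance.*
2. *$\mathbf R\,g(\mathbf\Gamma)$ is stable on every scalar instance, of any context length, with token variance $\sigma_0$ and $\kappa\le1+\delta$.*
3. *$g(\sigma)=1/(\sigma+\lambda)$ for some $\lambda\in[0,\infty]$.*

For example, a nontrivial average of two different ridge filters is unstable on some instance, however close their parameters are. The instances in (2) satisfy $\operatorname{tr}(\mathbf\Gamma)/p=\sigma_0$. The theorem therefore also covers damping proportional to the mean activation variance, as in Appendix B.1 of Zhang et al. (2026).

**The mechanism.** Expand $g(\sigma_0+y)=\sum_{n\ge0}g_ny^n$ and define
$$
F(w)=1-\sum_{n\ge0}g_n\frac{w^{n+1}}{(n+1)!},\qquad w\in\mathbb C. \tag{3.1}
$$
We construct data on which $\chi_{\mathbf K}$, evaluated just inside the unit circle, approximates $F(w)$ for any chosen $w$. The data carry weak correlations at many separated scales. Correlations near lag $p$ supply $\operatorname{Re}w$, and correlations near lag $0$ supply $\operatorname{Im}w$. Their effects on $\chi_{\mathbf K}$ accumulate across scales, while their effect on the spectrum of $\mathbf\Gamma$ stays small.

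Stability therefore forbids zeros of $F$. A zero-free entire function of exponential type is an exponential, and the exponentials correspond to ridge filters. The proof is in Appendix B.2.

### 3.2 The Remaining Optimizer: Annealed Damping

**Corollary 3.2.** *Let $\mathbf K^{(k+1)}=\mathbf K^{(k)}-\nabla(\mathbf K^{(k)})P_k(\mathbf\Gamma)$, where each $P_k$ is a fixed real-analytic function on $(0,\infty)$. Suppose that on some instance the validation losses are positive and strictly decreasing. Then all checkpoints are stable on all instances if and only if*
$$
P_k(\sigma)=\frac{\eta_k}{\sigma+\lambda_{k+1}},\qquad \eta_0=1,\quad\lambda_1>0,\qquad \lambda_{k+1}=(1-\eta_k)\lambda_k,\quad\eta_k\in(0,1)\quad(k\ge1).
$$
*In that case, $\mathcal L_{\rm ideal}(\mathbf K^{(k)})\le\lambda_k\|\mathbf K_\star\|_{\rm F}^2$ for all $k\ge1$ and all horizons.*

With a constant step size after the first step, this bound on the idealized loss decreases geometrically, at a rate independent of $\kappa$, $p$ and $T$.

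> **Key Takeaways**
> 1. Near-isotropy does not prevent unstable rollouts when the context is long.
> 2. In the class of Corollary 3.2, stability forces the AP form of preconditioner and ties its damping to the step size.

## 4 The Cost of Uniform Feature Learning

### 4.1 Undamped AP and DoPr

Theorem 1 does not compare the severity of different failures, so we now turn to rates. The undamped AP gradient is $\mathbf K-\mathbf K_\star$. Every checkpoint is therefore a multiple $c\mathbf K_\star$, with $c\in[0,1]$ when all $\eta_k\in[0,1]$. This is perfectly uniform learning. With decoupled weight decay $\omega>0$, the fixed point has $c=1/(1+\omega)$, so the lower bound below also applies at convergence.

**Theorem 2.** *Consider scalar instances with context length $p\ge3$.*

*(a) For $c\in(0,1)$ and $t=(1-c)/c$,*
$$
\frac1{|1-t^{1/p}e^{\mathrm i\pi/p}|}\ \le\ \sup_{\text{instances}}\rho(c\mathbf K_\star)\ \le\ \frac1{\sin(\pi/p)} .
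$$
*The bounds coincide at $t=\cos^p(\pi/p)$. For fixed $c$, the lower bound is asymptotic to $p/\sqrt{\pi^2+\log^2t}$.*

*(b) For every $\varepsilon>0$, there are an instance with $p=3$ and unit noise variance, and a $c\in(0,1)$, such that $c\mathbf K_\star$ is unstable and $\mathcal L_{\rm val}(c\mathbf K_\star)\le\varepsilon$.*

Undamped DoPr is the update
$$
\mathbf K^{(k+1)}=(1-\eta_k\omega)\mathbf K^{(k)}-\eta_k\,\mathrm{GP}_k\big(\mathbf K^{(0)}-\mathbf K_\star,\dots,\mathbf K^{(k)}-\mathbf K_\star\big).
$$
Assume that each $\mathrm{GP}_k$ is continuous and commutes with signed permutations of the coordinates. This holds for Adam and Newton–Schulz Muon, with any momentum and a positive stabilizer in their denominators.

**Theorem 3.** *Fix such a GP, its hyperparameters, a finite number of steps, and $\varepsilon>0$. There is a scalar instance with $p=7$ on which every checkpoint of this run satisfying*
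$$
\varepsilon\le\mathcal L_{\rm val}(\mathbf K^{(k)})/\mathcal L_{\rm val}(\mathbf 0)\le1/10
$$
*is unstable.*

### 4.2 Partial Preconditioning: A Threshold at One Half

The update $\mathbf K^{(k+1)}=\mathbf K^{(k)}-\eta_k\nabla(\mathbf K^{(k)})\mathbf\Gamma^{-\alpha}$ interpolates between gradient descent ($\alpha=0$) and AP ($\alpha=1$). Assume that it does not overshoot, meaning $0\le\eta_k\|\mathbf\Gamma\|^{1-\alpha}\le1$. The fraction learned in the top eigendirection is
$$
\theta_k=1-\prod_{j<k}\big(1-\eta_j\|\mathbf\Gamma\|^{1-\alpha}\big).
$$

**Theorem 4.** *(a) If $0\le\alpha\le1/2$, then $\rho(\mathbf K^{(k)})<1.2$ for every instance and every $k$.*

*(b) If $1/2<\alpha\le1$, then $\rho(\mathbf K^{(k)})^2\le1+\kappa^{\alpha-1/2}/e$. Conversely, for each $\kappa\ge6$ there is an instance with $m=p=2$ and condition number $\kappa$ on which, for all $k$,*
$$
\rho(\mathbf K^{(k)})^2\ge\tfrac14\,\theta_k(1-\theta_k)\,\kappa^{\alpha-1/2}-1 .
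$$

The proofs for this section are in Appendices B.3 and B.4.

> **Key Takeaways**
> 1. The straight path from zero to a stable demonstrator can contain highly unstable models.
> 2. The worst growth factor of AP has order $\kappa^{1/4}$, whereas that of gradient descent is bounded. By this measure, uniform learning is not worst-case optimal.

## 5 Discussion

Our results support the view that the optimizer controls TTF. In linear autoregression, however, the guarantee comes from the damping schedule, and removing the damping can make rollouts far worse than under gradient descent.

The scope is limited in three ways. First, we study inexact checkpoints of linear models trained from zero, so nothing here contradicts the deep-network experiments of Zhang et al. (2026). Second, the proof of Theorem 1 gives no useful bound on the context length or the divergence rate. Third, that theorem excludes data-adaptive filters and methods that use the order of the lags. The Levinson recursion, for example, has stable iterates that are not ridge solutions. We close with a question:

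> Does annealing the damping of each layer give a comparable guarantee for a nonlinear network?

## A Extended Related Work

**Compounding error.** The closest work is Zhang et al. (2026), whose examples of harmful feedback are hand-picked policies in a designed environment. Ours are optimizer checkpoints under fixed dynamics. Simchowitz et al. (2025) prove statistical lower bounds for imitation in unknown nonlinear systems. Zhang et al. (2025b) avoid those bounds by changing the policy class or the data. Block et al. (2024) study amplification of gradient noise and reduce it by weight averaging. The instabilities here arise without any sampling noise.

**Activation preconditioning.** Benzing (2022) studies AP as a standalone optimizer. Zhang et al. (2025a) prove feature-learning guarantees for layerwise preconditioning, and Du and Su (2026) combine AP with Muon. Amari et al. (2021) compare preconditioners by generalization error. These works do not analyze rollouts.

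**Spectral regularization.** Ali et al. (2019) bound the risk of gradient flow relative to ridge, using the scalar ratio that appears in (B.3). Scetbon and Dohmatob (2023) show that uniform shrinkage can be much worse than gradient descent in adversarial risk. It is also known that suitably preconditioned steps reproduce ridge solutions (e.g., Sonthalia et al., 2024). The new part of Corollary 3.2 is necessity.

**Stability of linear predictors.** The stability of Yule–Walker predictors is classical (Whittle, 1963; Makhoul, 1975). The upper bounds in Theorem 4 quantify the root-reflection proof of this fact (see Pakula and Kay, 1983). Ballarin (2021) discusses how penalties affect the stability of fitted autoregressions. We know of no earlier classification of the filters that preserve stability.

**Origins of the proof technique.** Accumulating small effects over separated scales is the idea behind the classical divergent Fourier series. Ambroladze (1991) shows that prediction polynomials can likewise be unbounded for a continuous positive spectral density. Our passage from a zero-free entire function to an exponential is the argument of Gleason (1967) and Kahane and Żelazko (1968).

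## B Extended Derivations and Proofs

### B.1 Rollout Growth and Ridge Solutions

**Proof of Lemma 2.1.** Put $\mathbf M=\mathbf A+\mathbf B\mathbf K$ and $\mathbf M_\star=\mathbf A+\mathbf B\mathbf K_\star$. Stationarity gives $\mathbf M_\star\mathbf\Gamma\mathbf M_\star^\top\preceq\mathbf\Gamma$, so $\rho(\mathbf K_\star)\le1$.

Let $\mathbf e$ be a unit eigenvector of $\mathbf M$ whose eigenvalue has modulus $\rho(\mathbf K)$. Then $(\mathbf K-\mathbf K_\star)\mathbf e\ne0$, since otherwise $\mathbf M_\star$ would have the same eigenvalue. The contribution of the prompt alone gives
$$
\mathbb E\|(\mathbf K-\mathbf K_\star)\hat{\mathbf s}_T\|^2\ge\lambda_{\min}(\mathbf\Gamma)\,\rho(\mathbf K)^{2T-2}\,\|(\mathbf K-\mathbf K_\star)\mathbf e\|^2.\qquad\blacksquare
$$

**Proof of Proposition 3.1.** Add independent $\mathrm N(0,\lambda\mathbf I)$ noise to each token, obtaining a stationary sequence $\tilde{\mathbf x}_t$. Its context covariance is $\mathbf\Gamma+\lambda\mathbf I$, and its cross-covariance is still $\mathbf R$. The residual $\tilde{\mathbf x}_{t+1}-\mathbf K\tilde{\mathbf s}_t$ has covariance
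$$
\mathbf J(\mathbf K)=\mathbf\Sigma_{\mathbf w}+\lambda\mathbf I+(\mathbf K-\mathbf K_\star)\mathbf\Gamma(\mathbf K-\mathbf K_\star)^\top+\lambda\mathbf K\mathbf K^\top. \tag{B.1}
$$
For $\mathbf K=\mathbf K_\lambda$, the residual is uncorrelated with $\tilde{\mathbf s}_t$. With $\mathbf M=\mathbf A+\mathbf B\mathbf K_\lambda$, stationarity therefore gives
$$
\mathbf\Gamma+\lambda\mathbf I=\mathbf M(\mathbf\Gamma+\lambda\mathbf I)\mathbf M^\top+\mathbf B\,\mathbf J(\mathbf K_\lambda)\mathbf B^\top .
$$
Hence $\mathbf K_\lambda$ is stable. Since $\mathbf J(\mathbf K_\lambda)\succeq\mathbf\Sigma_{\mathbf w}$, induction gives $\operatorname{Cov}(\hat{\mathbf s}_t)\preceq\mathbf\Gamma+\lambda\mathbf I$. Finally, $\mathbf K_\lambda-\mathbf K_\star=-\lambda\mathbf K_\star(\mathbf\Gamma+\lambda\mathbf I)^{-1}$, so
$$
\mathcal L_{\rm ideal}(\mathbf K_\lambda)\le\lambda^2\operatorname{tr}\big(\mathbf K_\star(\mathbf\Gamma+\lambda\mathbf I)^{-1}\mathbf K_\star^\top\big)\le\lambda\|\mathbf K_\star\|_{\rm F}^2.\qquad\blacksquare
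$$

### B.2 Rigidity

We first work with a continuous context window. A **kernel** is a continuous function $q:[-1,1]\to\mathbb C$ with $q(-t)=\overline{q(t)}$ and $q(0)=0$. It defines the operator
$$
(\mathcal T_qf)(t)=\int_0^1q(s-t)f(s)\,ds .
$$
This operator acts on $C[0,1]$ and is self-adjoint on $L^2[0,1]$. Its operator norms on these spaces, written $\|\cdot\|_\infty$ and $\|\cdot\|_2$, are both at most $\int|q|$.

**Lemma B.1.** *Let $a,W,\varepsilon>0$. There are kernels $q',q''$ and a number $\zeta>0$ with the following property. Put $q_w=(\operatorname{Re}w)q'+(\operatorname{Im}w)q''$, $\mathcal T_w=\mathcal T_{q_w}$ and $v(t)=e^{-\zeta t}$. Then for all $|w|\le W$ and $n\ge0$,*
$$
\|\mathcal T_w\|_2\le\varepsilon,\qquad \Big|(\mathcal T_w^nv)(0)-\frac{w^n}{n!}\Big|\le\varepsilon a^n .
$$

**Proof.** *Step 1: two building blocks.* Fix a continuous $b\ge0$ on $\mathbb R$, supported in $[0,1]$, with integral one. For $0<h<1/2$, put $b_h(t)=b(t/h)/h$. Define the *far* operator $\mathcal F_h$ and the *near* operator $\mathcal N_h$ by the respective kernels
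$$
b_h(1-|t|)\qquad\text{and}\qquad \mathrm i\,\big(b_h(t)-b_h(-t)\big).
$$
Both have norm at most $2$ on both spaces. For each $f\in C[0,1]$, as $h\to0$,
$$
(\mathcal F_hf)(0)\to f(1),\qquad(\mathcal F_hf)(1)\to f(0),\qquad(\mathcal N_hf)(0)\to\mathrm if(0). \tag{B.2}
$$

Moreover, for any fixed kernel $q$, both $\mathcal T_q\mathcal F_h$ and $\mathcal T_q\mathcal N_h$ tend to zero in both norms. To see this, let $j_h$ be the kernel of either building block. The product has integral kernel
$$
(t,s')\longmapsto\int_0^1q(s-t)\,j_h(s'-s)\,ds,
$$
which is bounded by $2\sup|q|$. Suppose $s'\in[h,1-h]$. For the far block, the integrand vanishes. For the near block, $j_h(s'-\cdot)$ is supported within distance $h$ of $s'$ and has integral zero. The expression is then at most twice the modulus of continuity of $q$ at $h$. The remaining $s'$ have measure $2h$. Thus both the supremum operator norm and the Hilbert–Schmidt norm tend to zero.

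*Step 2: separating the scales.* Fix an integer $N$ and a tolerance $\tau>0$. We take far operators $\mathcal J_1,\dots,\mathcal J_N$, followed by near operators $\mathcal J_{N+1},\dots,\mathcal J_{2N}$. By Step 1, we can choose their widths successively so that, for each $\ell$:

- $\|\mathcal J_k\mathcal J_\ell\|\le\tau$ in both norms for all $k<\ell$.
- The relevant limits in (B.2) hold for $\mathcal J_\ell$ within $\tau$, on each of the finitely many functions $\mathcal J_{k_j}\cdots\mathcal J_{k_1}1$ with $k_1<\dots<k_j<\ell$, including the constant function $1$.

Set
$$
\mathcal T_w=\sum_{\ell=1}^{2N}d_\ell\mathcal J_\ell,\qquad
d_\ell=\begin{cases}\operatorname{Re}w/N,&\ell\le N,\\ \operatorname{Im}w/N,&\ell>N,\end{cases}
\qquad \vartheta=\frac{8W^2}N+4W^2\tau .
$$
Expanding the square and using self-adjointness gives $\|\mathcal T_w\|_2^2=\|\mathcal T_w^2\|_2\le\vartheta$.

*Step 3: an approximate resolvent.* Let $U=1/a$, $C=e^{4UW}$ and $|u|\le U$. Define
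$$
\mathcal X_\ell=ud_\ell\mathcal J_\ell,\qquad\mathcal P_0=I,\qquad\mathcal P_\ell=(I+\mathcal X_\ell)\mathcal P_{\ell-1},\qquad\mathcal P=\mathcal P_{2N}.
$$
Then $\|\mathcal P_\ell\|_\infty\le C$. The identity $\mathcal P-\mathcal P_{\ell-1}=\sum_{k\ge\ell}\mathcal X_k\mathcal P_{k-1}$ yields
$$
(I-u\mathcal T_w)\mathcal P=I-\sum_{\ell\le k}\mathcal X_\ell\mathcal X_k\mathcal P_{k-1}.
$$
The last sum has norm at most $CU^2\vartheta$ on $C[0,1]$.

Suppose $N>2UW$ and $CU^2\vartheta\le1/2$. Then $\mathcal P$ and the right side are invertible. Hence so is $I-u\mathcal T_w$, and
$$
\|(I-u\mathcal T_w)^{-1}\|_\infty\le2C,\qquad\|(I-u\mathcal T_w)^{-1}-\mathcal P\|_\infty\le2C^2U^2\vartheta .
$$

*Step 4: evaluation at zero.* Expand $\mathcal P1$ into ordered products. In each product the far operators act first. They exchange the two endpoint values, both initially $1$, with error at most $\tau$ each. Every subsequent near operator multiplies the value at $0$ by $\mathrm i$, again with error at most $\tau$. The coefficients of the products have total modulus at most $C$.

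Combining this with Step 3 and $\sup|v-1|\le\zeta$ gives
$$
\Big|\big((I-u\mathcal T_w)^{-1}v\big)(0)-\Big(1+\frac{u\operatorname{Re}w}N\Big)^N\Big(1+\frac{\mathrm iu\operatorname{Im}w}N\Big)^N\Big|\le2C^2U^2\vartheta+2CN\tau+2C\zeta .
$$
As $N\to\infty$, the product converges to $e^{uw}$ uniformly for $|u|\le U$ and $|w|\le W$. Choose $N$ large, and then $\tau$ and $\zeta$ small. This ensures the conditions of Step 3, the bound $\vartheta\le\varepsilon^2$, and
$$
\big|\big((I-u\mathcal T_w)^{-1}v\big)(0)-e^{uw}\big|\le\varepsilon .
$$
The difference is holomorphic in $u$ near the disk $|u|\le U$. Its $n$th Taylor coefficient is $(\mathcal T_w^nv)(0)-w^n/n!$, so Cauchy's estimates finish the proof. $\blacksquare$

**Proof of Theorem 1.** Proposition 3.1 and the stability of $\mathbf 0$ give (3)⇒(1), and (1)⇒(2) is immediate. We assume that (3) fails and construct an instance violating (2).

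*Step 1: $F$ has a zero.* Choose $a\in(0,\sigma_0)$ so small that
$$
G:=\sum_n|g_n|a^{n+1}<\infty,\qquad\frac{\sigma_0+a}{\sigma_0-a}\le1+\delta,
$$
and the Taylor series represents $g$ on $[\sigma_0-a,\sigma_0+a]$. The function $F$ in (3.1) is entire, with $F(0)=1$ and $|F(w)|\le1+Ge^{|w|/a}$.

If $F$ had no zeros, Hadamard's factorization theorem would give $F(w)=e^{-g_0w}$. Comparing coefficients would give $g_n=g_0(-g_0)^n$, and hence
$$
g(\sigma)\big(1+g_0(\sigma-\sigma_0)\big)=g_0 .
$$
By analyticity this identity would hold on all of $(0,\infty)$. Then either $g\equiv0$, or $g(\sigma)=1/(\sigma+\lambda)$ with no pole in $(0,\infty)$. Both cases are (3).

So $F$ has a zero. Take a closed disk $D$ around it such that $\gamma:=\min_{\partial D}|F|>0$. Apply Lemma B.1 with $W=\max_D|w|$, and with $\varepsilon$ satisfying $3\varepsilon\le a$ and $\varepsilon G<\gamma/2$.

*Step 2: a real scalar instance.* For $w\in D$ and $|j|\le p$, put
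$$
c_j=\frac2p\operatorname{Re}\big(\mathrm i^{-j}q_w(j/p)\big),\qquad\mathbf E=(c_{l-j})_{j,l=1}^p,\qquad\mathbf r=(c_1,\dots,c_p)^\top .
$$
These numbers are real, with $c_{-j}=c_j$ and $c_0=0$. The family $\{q_w:w\in D\}$ is equicontinuous and bounded by some $Q$. Consequently, all limits below as $p\to\infty$ are uniform in $w$.

The matrix $\big(q_w((l-j)/p)/p\big)_{j,l}$ has the norm of an integral operator whose piecewise constant kernel converges uniformly to that of $\mathcal T_w$. The matrix $\mathbf E$ is a unitary conjugate of this matrix plus the complex conjugate of the result. Hence $\|\mathbf E\|\le2\varepsilon+o(1)$. Also, $\|\mathbf r\|\le2Q/\sqrt p$.

For large $p$, the matrix $(c_{l-j})_{j,l=0}^p$ therefore has norm at most $a$. Adding $\sigma_0\mathbf I$ gives a positive definite Toeplitz matrix. This defines a scalar instance with token variance $\sigma_0$ and
$$
\mathbf\Gamma=\sigma_0\mathbf I+\mathbf E,\qquad\mathbf R=\mathbf r^\top,\qquad\kappa\le1+\delta .
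$$

*Step 3: evaluating the checkpoint.* Let $z=\mathrm ie^{-\zeta/p}$ and $\mathbf z=(z^l)_{l=1}^p=(\mathrm i^lv(l/p))_{l=1}^p$. For continuous $f$ and $0\le j\le p$,
$$
\sum_{l=1}^pc_{l-j}\,\mathrm i^lf(\tfrac lp)=\frac{\mathrm i^j}p\sum_{l=1}^pq_w(\tfrac{l-j}p)f(\tfrac lp)+\frac{\mathrm i^{-j}}p\sum_{l=1}^p(-1)^l\,\overline{q_w(\tfrac{l-j}p)}\,f(\tfrac lp).
$$
The first term is a Riemann sum. The second tends to zero, by pairing adjacent summands. The total is thus $\mathrm i^j(\mathcal T_wf)(j/p)+o(1)$, uniformly in $j$.

Since $\sum_{l=1}^p|c_{l-j}|\le2Q$, we can iterate this relation any fixed number of times. Taking $j=0$ in the last iteration gives
$$
\mathbf r^\top\mathbf E^n\mathbf z\longrightarrow(\mathcal T_w^{n+1}v)(0)\qquad(n\ge0).
$$
We also have $|\mathbf r^\top\mathbf E^n\mathbf z|\le2Qa^n$, because $\|\mathbf z\|\le\sqrt p$. For $\mathbf K=\mathbf R\,g(\mathbf\Gamma)$, dominated convergence now yields
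$$
\chi_{\mathbf K}(z)=1-\sum_ng_n\,\mathbf r^\top\mathbf E^n\mathbf z\longrightarrow1-\sum_ng_n(\mathcal T_w^{n+1}v)(0).
$$
By Lemma B.1, this limit is within $\varepsilon G<\gamma/2$ of $F(w)$.

*Step 4: an exact root.* Fix $p$ so large that $|\chi_{\mathbf K}(z)-F(w)|<\gamma$ for all $w\in D$. The continuous map $w\mapsto\chi_{\mathbf K}(z)$ then has the same winding number on $\partial D$ as $F$. That number is positive by the argument principle, so the map vanishes at some $w\in D$. On the corresponding instance,
$$
\rho(\mathbf K)\ge1/|z|=e^{\zeta/p}>1.\qquad\blacksquare
$$

**Proof of Corollary 3.2.** The filters of the checkpoints satisfy
$$
g^{(0)}=0,\qquad g^{(k+1)}=g^{(k)}+(1-\sigma g^{(k)})P_k .
$$
By Theorem 1, they are all always stable exactly when $g^{(k)}=1/(\sigma+\lambda_k)$ for every $k$. If $\mathbf K_\star\ne0$, then $\mathcal L_{\rm val}(\mathbf K_\lambda)$ vanishes at $\lambda=0$ and increases strictly with $\lambda$. The hypothesis therefore forces $\infty=\lambda_0>\lambda_1>\dots>0$. Solving the recursion gives
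$$
P_k(\sigma)=\frac{1-\lambda_{k+1}/\lambda_k}{\sigma+\lambda_{k+1}},
$$
which is the stated form. Conversely, substituting this form gives ridge filters. The loss bound is Proposition 3.1. $\blacksquare$

### B.3 Undamped AP and DoPr

We use two facts about scalar instances. First, $\chi_{c\mathbf K_\star}=1-c+c\chi_{\mathbf K_\star}$. Second, every real polynomial with constant term one and no roots in the closed unit disk is $\chi_{\mathbf K_\star}$ for an instance with unit noise variance.

**Proof of Theorem 2.** (a) The roots of $\chi_{c\mathbf K_\star}$ solve $\chi_{\mathbf K_\star}(z)=-t$. Write $\chi_{\mathbf K_\star}(z)=\prod_{j=1}^p(1-\mu_jz)$ with $|\mu_j|\le1$. If $|z|<\sin(\pi/p)$, each factor has argument in $(-\pi/p,\pi/p)$, so the product cannot be negative. This proves the upper bound.

For the lower bound, take $\chi_{\mathbf K_\star}(z)=(1-\mu z)^p$ with $0<\mu<1$. Then $z=(1-t^{1/p}e^{\mathrm i\pi/p})/\mu$ is a root, and we let $\mu\uparrow1$. The equality case follows from $|1-e^{\mathrm i\varphi}\cos\varphi|=\sin\varphi$ at $\varphi=\pi/p$. The asymptotic follows by expanding $\exp((\log t+\mathrm i\pi)/p)$.

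(b) Take the same family with $p=3$, $\mu=1-d$, $0<d<1/8$ and $t=27d^3$. The root above satisfies $|\mu z|^2=1-3d+9d^2<\mu^2$, so the checkpoint is unstable.

The moving-average coefficients of the data are $\binom{j+2}2\mu^j$. They sum to $d^{-3}$, and each is at most $\sum_{l\le j}(l+1)\mu^l\le d^{-2}$. The token variance is therefore at most $d^{-5}$, and
$$
\mathcal L_{\rm val}(c\mathbf K_\star)\le(1-c)^2d^{-5}\le729\,d .
$$
Now take $d$ small. $\blacksquare$

**Proof of Theorem 3.** Define $\mathbf K_\circ$ by
$$
\chi(z):=\chi_{\mathbf K_\circ}(z)=(1-z)(1-z^2)(1-z^4).
$$
All seven entries of $\mathbf K_\circ$ are $\pm1$.

We first show that $c\mathbf K_\circ$ is unstable whenever $0<|1-c|<1/3$. If $c>1$, then $1-c+c\chi$ changes sign on $(0,1)$. If $c<1$, put $t=(1-c)/c\in(0,1/2)$. At $z_1=e^{\mathrm i\pi/7}$ we have $\chi(z_1)=-M$, where
$$
M=8\sin\tfrac\pi{14}\,\sin\tfrac\pi7\,\sin\tfrac{2\pi}7>\tfrac12 .
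$$
For $|y|\ge1$ and $y\ne z_1$, we have $\operatorname{Re}\frac{z_1}{z_1-y}\le\frac12$, with equality when $|y|=1$. All roots of $\chi$ lie on the unit circle, so
$$
\operatorname{Re}\frac{z_1\chi'(z_1)}{t+\chi(z_1)}=\frac72\cdot\frac M{M-t}>\frac72 .
$$
The left side is the sum of $\operatorname{Re}\frac{z_1}{z_1-y}$ over the seven roots $y$ of $t+\chi$. Hence one of these roots lies in the open unit disk.

Next, the undamped DoPr iterates depend on the data only through $\mathbf K_\star$, and do so continuously. Run the recursion with $\mathbf K_\circ$ in place of $\mathbf K_\star$. Each iterate is fixed by all signed permutations that fix $\mathbf K_\circ$, so it equals $c_k\mathbf K_\circ$ for some scalar $c_k$.

Finally, take the instance with $\chi_{\mathbf K_\star}(z)=\chi(\mu z)$ and let $\mu\uparrow1$. Then $\mathbf K^{(k)}=c_k\mathbf K_\star+o(1)$. The token variance $V$ tends to infinity, because all Taylor coefficients of $1/\chi$ are at least one. Since $\mathcal L_{\rm val}(\mathbf 0)=V-1$ and $\|\mathbf\Gamma\|\le7V$,
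$$
\frac{\mathcal L_{\rm val}(\mathbf K^{(k)})}{\mathcal L_{\rm val}(\mathbf 0)}\to(1-c_k)^2,\qquad\rho(\mathbf K^{(k)})\to\rho(c_k\mathbf K_\circ).
$$
There are finitely many $k$. For $\mu$ close enough to one, every checkpoint in the stated loss range has $0<|1-c_k|<1/3$ and is unstable. $\blacksquare$

### B.4 Partial Preconditioning

**Proof of Theorem 4.** The checkpoint is $\mathbf K=\mathbf K_\star\phi(\mathbf\Gamma)$, where
$$
\psi(\sigma)=\prod_{j<k}(1-\eta_j\sigma^{1-\alpha}),\qquad\phi=1-\psi .
$$
Both functions take values in $[0,1]$ on the spectrum of $\mathbf\Gamma$.

*Upper bounds.* Taking maxima over that spectrum, put
$$
X=\max\psi(\sigma)\sqrt\sigma,\qquad Y=\max\phi(\sigma)/\sqrt\sigma .
$$
We claim that $\rho(\mathbf K)^2\le1+XY$. If $XY=0$, then $\mathbf K\in\{\mathbf 0,\mathbf K_\star\}$ and the claim holds. Otherwise set $\lambda=X/Y$. On the spectrum,
$$
\frac{\sigma\psi^2+\lambda\phi^2}{\sigma\lambda/(\sigma+\lambda)}=1+\Big(\psi\sqrt{\sigma/\lambda}-\phi\sqrt{\lambda/\sigma}\Big)^2\le1+XY. \tag{B.3}
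$$
The denominator is the value of the numerator for ridge. By (B.1), we get $\mathbf J(\mathbf K)\preceq(1+XY)\mathbf J(\mathbf K_\lambda)$.

Suppose $\mathbf u^*\chi_{\mathbf K}(z_0)=0$ with $\mathbf u\ne0$. Factor $\mathbf u^*\chi_{\mathbf K}(z)=(1-z/z_0)\,\mathbf h(z)$, where $\mathbf h(0)=\mathbf u^*$, and put $y_t=\sum_{j<p}\mathbf h_j\tilde{\mathbf x}_{t-j}$. Stationarity gives
$$
|z_0|^2\,\mathbf u^*\mathbf J(\mathbf K)\mathbf u=\mathbb E|z_0y_{t+1}-y_t|^2=\mathbb E|y_{t+1}-\bar z_0y_t|^2\ge\mathbf u^*\mathbf J(\mathbf K_\lambda)\mathbf u>0 .
$$
The first inequality holds because $y_{t+1}-\bar z_0y_t$ is $\mathbf u^*\tilde{\mathbf x}_{t+1}$ minus a linear function of $\tilde{\mathbf s}_t$. Thus $|z_0|^{-2}\le1+XY$, which proves the claim.

Now let $u=\sigma^{1-\alpha}\sum_{j<k}\eta_j$, so that $\psi\le e^{-u}$ and $\phi\le\min(1,u)$. If $\alpha\le1/2$, put $\beta=1/(2-2\alpha)\in[1/2,1]$. Then $\phi\le u^\beta$, and $u^\beta$ is proportional to $\sqrt\sigma$. Therefore
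$$
XY\le\sup_{u\ge0}u^\beta e^{-u}=(\beta/e)^\beta\le(2e)^{-1/2}<0.44,
$$
which proves (a). If $\alpha>1/2$, then for any two eigenvalues $\sigma,\sigma'$,
$$
\psi(\sigma)\phi(\sigma')\sqrt{\sigma/\sigma'}\le ue^{-u}(\sigma/\sigma')^{\alpha-1/2}\le\kappa^{\alpha-1/2}/e .
$$
This proves the upper bound in (b).

*Lower bound.* Put $c=\frac{\kappa-1}{\kappa+1}$ and $s=\frac{2\sqrt\kappa}{\kappa+1}$. Then $c^2+s^2=1$, and $s\le c$ because $\kappa\ge6$. For independent standard normals $\xi_t$, define tokens $(x_t,y_t)$ by
$$
x_t=\xi_{t-1},\qquad y_t=c\,\xi_{t-2}+s\,\xi_t .
$$
They form an instance with $p=2$, since
$$
x_{t+1}=(y_t-c\,x_{t-1})/s,\qquad y_{t+1}=c\,x_t+s\,\xi_{t+1}.
$$
The pairs $(y_t,x_{t-1})$ and $(x_t,y_{t-1})$ are independent. They have unit variances and correlations $c$ and $s$ respectively. So $\mathbf\Gamma$ has eigenvalues $1\pm c$ and $1\pm s$, and its condition number is $\kappa$.

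Each block has eigenvectors $(1,\pm1)$. Applying $\phi$ shows that the learned predictions of the next two coordinates are
$$
(a+b)\,y_t-(a-b)\,x_{t-1}\qquad\text{and}\qquad d_+x_t+d_-y_{t-1},
$$
where
$$
a=\tfrac12\sqrt\kappa\,\phi(1-c),\qquad b=\frac{\phi(1+c)}{2\sqrt\kappa},\qquad d_\pm=\tfrac c2\big(\phi(1+s)\pm\phi(1-s)\big).
$$
The closed-loop eigenvalues $\nu$ solve
$$
(\nu^2+a-b)(\nu^2-d_-)-d_+(a+b)\nu^2=0 .
$$
As a quadratic in $\nu^2$, this has root sum $-a(1-d_+)+b(1+d_+)+d_-$. Since $b(1+d_+)\le1$ and $|d_-|\le1/2$,
$$
2\rho(\mathbf K)^2\ge a(1-d_+)-\tfrac32 .
$$
The function $\phi$ is nondecreasing, so $d_+\le\phi(1+c)=\theta_k$. Moreover, $h\mapsto1-\prod_{j<k}(1-\eta_jh)$ is concave on $[0,(1+c)^{1-\alpha}]$ and vanishes at zero. Hence $\phi(1-c)\ge\theta_k\kappa^{\alpha-1}$. Substituting these two bounds gives
$$
\rho(\mathbf K)^2\ge\tfrac14\,\theta_k(1-\theta_k)\,\kappa^{\alpha-1/2}-\tfrac34.\qquad\blacksquare
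$$
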